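# Dynamic Ranking against Erratic Opponents: A Sharp Threshold in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In sports leagues and recommendation systems, most of what is known about the relative strength of two items comes from their games against third parties. Existing guarantees for the dynamic Bradley–Terry–Luce (BTL) model use these games under the assumption that all $n$ items evolve smoothly. We ask what remains possible when only the pair of interest does, while every other strength may jump between rounds.

For $T$ rounds of Erdős–Rényi comparison graphs with $L$ games per edge, the answer changes at an explicit average degree $d_L$. In a balanced league, $d_1=2$, $d_2=\sqrt2$ and $d_3=8/(3+2\sqrt3)$. Above this threshold, a polynomial-time estimator attains the rate of an oracle who knows the opponents' strengths. Below it, arbitrarily small fluctuations of the opponents rule out that rate. For very large $T$ the loss is a factor $n^{1/3}$, and it is then rate-optimal to discard everything except head-to-head games. The threshold is sharp as the amplitude of the fluctuations tends to zero, for every profile of strengths with bounded ratios.

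## 1 Introduction

Ranking from pairwise comparisons relies on indirect evidence. Two teams may rarely meet, yet their results against the rest of the league reveal which is stronger. When strengths change with time, this evidence becomes harder to use, since beating an opponent in March need not mean the same as beating it in April.

**Dynamic BTL model.** Karlé and Tyagi [1] observe a comparison graph at each point of a grid of size $T+1$ in $[0,1]$, with $L$ games per edge. They assume that all $\binom n2$ winning probabilities are $M$-Lipschitz in time, and apply Rank Centrality [6] to the union of the graphs near a target time. For $\mathcal G(n,p)$ graphs and bounded strength ratios, their $\ell_2$ error is of order $(M/(LpT))^{1/3}$. The individual graphs may be disconnected, and their worked example has $p\asymp1/n$.

**Whose strengths have to be smooth?** A single team that rotates its squad every week violates this assumption. Suppose that we only want the probability that item 2 beats item 1, and that only this probability is Lipschitz. Head-to-head games give the rate $(M/(LpT))^{1/3}$. An oracle who knew the opponents' strengths could use $n$ times as many games and obtain $(M/(LnpT))^{1/3}$. Which rate is the right one?

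The union graph does not answer this, because it merges games in which an opponent had unrelated strengths. Fitting each round separately requires connected graphs, and may leave a bias that averaging does not remove.

**Our contributions.**

- We give an estimator whose estimating equation is exactly unbiased whatever the opponents do, with a non-asymptotic error bound for any sequence of graphs (Theorem 1).
- We identify a critical average degree $d_L$. If the log-strengths fluctuate with amplitude $\eta$, the estimator attains the oracle rate once $np$ exceeds $e^{2L\eta}d_L$ (Theorem 2). This constant lies far below the connectivity threshold $\log n$.
- When $np$ is below $d_L$, no estimator attains the oracle rate, however small $\eta>0$ is (Theorem 3). Since $d_L>1$, a giant component is not enough.

**Outline of the paper.** Section 2 introduces the model and the algorithm, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, with the supporting lemmas proved in the appendices. Section 6 discusses related work and open questions.

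## 2 Problem setup and algorithm

**Notation.** We write $\sigma(x)=1/(1+e^{-x})$, $e_i$ for the $i$th basis vector, $\mathbf 1$ for an all-ones vector and $\|\cdot\|_2$ for the Euclidean or spectral norm. Constants $c,C$ may change from line to line and never depend on $n$ or $T$.

### 2.1 BTL model with erratic opponents

At time $t\in[0,1]$ the items have log-strengths $\theta_t\in\mathbb R^n$, and $j$ beats $i$ with probability
$$y_{ij}(t)=\sigma(\theta_{t,j}-\theta_{t,i}).$$
At each $t'\in\mathcal T=\{0,1/T,\dots,1\}$ we observe a graph $G_{t'}$ and $L$ games on each of its edges. Given the graphs, all games are independent. The goal is to estimate $y_{12}(t)$ at a given time $t$.

**Assumption 1 (One smooth pair).** $|y_{12}(t)-y_{12}(t')|\le M|t-t'|$ for all $t,t'\in[0,1]$.

Fix a baseline $\bar\theta\in\mathbb R^n$ with $\max_{i,j}e^{\bar\theta_i-\bar\theta_j}\le b$, and let $\Theta=\{\theta:\|\theta-\bar\theta\|_\infty\le\eta\}$.

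**Assumption 2 (Bounded fluctuations).** $\theta_t\in\Theta$ for all $t$.

Let $\mathcal C$ be the class of paths satisfying both assumptions. No continuity is required of the opponents. For independent graphs $G_{t'}\sim\mathcal G(n,p)$, we study the minimax risk given the schedule,
$$R=\mathbb E\Big[\inf_{\hat y}\ \sup_{\mathcal C}\ \mathbb E\big[\,|\hat y-y_{12}(t)|\ \big|\ (G_{t'})_{t'\in\mathcal T}\big]\Big].$$
Thus an opponent's form may depend on the fixture list.

**Critical degree.** Let $q^\theta_{ij}$ be the mass function of $\mathrm{Bin}(L,\sigma(\theta_j-\theta_i))$. For all $i,j\in[n]$, including $i=j$, set
$$B_{ij}=\sum_{k=0}^{L-1}\sqrt{q^{\bar\theta}_{ij}(k)\,q^{\bar\theta}_{ij}(k+1)},\qquad \lambda=\frac{\|B\|_2}{n},\qquad d_L=\frac1\lambda. \tag{2.1}$$
The entry $B_{ij}$ is the Bhattacharyya coefficient between a number of wins and its shift by one. The matrix $B$ is symmetric, and its entries lie in $[\beta,1)$ for some $\beta=\beta(b,L)>0$. Hence $1<d_L\le1/\beta$. For a constant baseline,
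$$d_L=2^L\Big/\sum_{k=0}^{L-1}\sqrt{\tbinom Lk\tbinom L{k+1}} .$$

### 2.2 Eliminating the opponents

A *batch* $H$ is a set of games played at a common time $t_H$. Its score vector $S\in\mathbb Z^n$ records the number of wins of each item. Let $N_H(s)$ be the number of possible outcomes of the batch with score vector $s$. Under log-strengths $\theta$,
$$\mathbb P_\theta(S=s)=c_H(\theta)\,N_H(s)\,e^{\langle\theta,s\rangle}, \tag{2.2}$$
where $c_H(\theta)$ is a normalizing constant. With $u=e_2-e_1$, define
$$U_H=\min\Big\{1,\frac{N_H(S-u)}{N_H(S)}\Big\},\qquad U'_H=\min\Big\{1,\frac{N_H(S+u)}{N_H(S)}\Big\}. \tag{2.3}$$

These act as fractional head-to-head wins for items 2 and 1 respectively. For example, if the batch consists of "2 beats $v$" and "$v$ beats 1", then $U_H=1$ and $U'_H=0$. Lemma 1 shows that they satisfy the detailed balance equation
$$e^{\theta_1}\,\mathbb E_\theta U_H=e^{\theta_2}\,\mathbb E_\theta U'_H$$
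for all values of $\theta_3,\dots,\theta_n$. We therefore use them as the transition rates of a two-state Rank Centrality chain.

> **Algorithm 1 (Conditional Rank Centrality).**
>
> 1. **Input:** a time $t$, a width $\delta\in[1,T]$, and the games at the times $\mathcal N_\delta(t)=\{t'\in\mathcal T:|t'-t|\le\delta/T\}$.
> 2. Form disjoint batches of these games without looking at their outcomes.
> 3. Compute $U_H$ and $U'_H$ for each batch.
> 4. **Output:** $\hat y_{12}(t)=\sum_HU_H\big/\sum_H(U_H+U'_H)$, with $0/0=1/2$.

**Remark 1.** The number $N_H(s)\prod_vs_v!$ is the permanent of a 0–1 matrix with one row per game and $s_v$ columns for item $v$. An entry is 1 when the item takes part in the game. By [14], this permanent can be approximated within a factor $1\pm\zeta$ in randomized time polynomial in the batch size and $1/\zeta$. The output then changes by $O(\zeta)$.

The usefulness of a batch is measured by the overlap
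$$\omega(H,\theta)=\sum_s\min\{\mathbb P_\theta(S=s),\ \mathbb P_\theta(S=s+u)\},\qquad \omega(H)=\min_{\theta\in\Theta}\omega(H,\theta).$$

## 3 Main results

### 3.1 Upper bounds

We begin with arbitrary graphs.

**Theorem 1.** *Fix the graphs, the batches and a path satisfying Assumption 1. Let $\Omega=\sum_H\omega(H,\theta_{t_H})$. For every $x>0$, with probability at least $1-3e^{-x}$,*
$$|\hat y_{12}(t)-y_{12}(t)|\le\frac{M\delta}{T}+4\sqrt{\frac x\Omega}.$$

The opponents affect this bound only through the effective sample size $\Omega$.

For Erdős–Rényi graphs we form the batches using two constants $d\le np$ and $L_0\le L$. Colour each edge independently and uniformly with one of $\lfloor np/d\rfloor$ colours. From each colour class at each time, form $\lfloor L/L_0\rfloor$ batches with $L_0$ games per edge. When $d=np$ and $L_0=L$, each round is a single batch.

**Theorem 2.** *Fix $b,\eta,L_0,d$ and $\varepsilon>0$. There are $\kappa>0$ and $n_0$, depending only on these constants, with the following property. Suppose that $n\ge n_0$, $L\ge L_0$ and*
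$$np\ge d\ge(1+\varepsilon)\,e^{2L_0\eta}\,d_{L_0}.$$
*With probability at least $1-e^{-\kappa np\delta}$, the coloured graphs are such that, for every path in $\mathcal C$ and every $x>0$,*
$$|\hat y_{12}(t)-y_{12}(t)|\le\frac{M\delta}{T}+4\sqrt{\frac{x}{\kappa Lnp\delta}}$$
*holds with conditional probability at least $1-3e^{-x}$.*

Two special cases are worth noting.

1. Taking $\bar\theta=0$ and $\eta=\frac12\log b_0$ covers, after recentring, every path whose strength ratios stay below $b_0$. With $L_0=1$, the condition becomes $np\ge2(1+\varepsilon)b_0$.
2. If the path is fixed before the graphs are drawn, the factor $e^{2L_0\eta}$ can be dropped. The proof then applies at each time $t'$ with baseline $\theta_{t'}$ and $\eta=0$. In particular, $np\ge(1+\varepsilon)(b_0^{1/2}+b_0^{-1/2})$ suffices.

Balancing the two terms and taking a union bound gives an $\ell_\infty$ bound on any set of smoothly evolving items.

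**Corollary 1.** *In the setting of Theorem 2, suppose that $y_{ij}$ is $M$-Lipschitz for all $i,j$ in a set $\mathcal S$. Choose $\delta=(xT^2/(M^2Lnp))^{1/3}$, and assume that $1\le\delta\le T$ and $\kappa np\delta\ge x$. With probability at least $1-2|\mathcal S|^2e^{-x}$,*
$$\max_{i\ne j\in\mathcal S}|\hat y_{ij}(t)-y_{ij}(t)|\le C\Big(\frac{Mx}{LnpT}\Big)^{1/3}.$$

### 3.2 Lower bounds

**Theorem 3.** *Let $\eta>0$ and $M>0$.*

*(i) If $(M/(LnpT))^{1/3}\in[M/T,\eta]$, then $R\ge c\,(M/(LnpT))^{1/3}$ with $c=c(b,\eta)>0$. This holds even if all strengths other than that of item 2 are constant and known.*

*(ii) Let $\varepsilon\in(0,1)$. There are $a,c>0$ depending only on $(b,\eta,L,\varepsilon)$, and $T_0$ depending also on $M$, such that if $np\le(1-\varepsilon)d_L$ and $T\ge T_0$, then*
$$R\ge c\left(\frac{M}{T\,\big(p+(\log T)^{-a}\big)}\right)^{1/3}.$$

Together, the bounds give the phase transition.

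**Corollary 2.** *Fix $b,L$ and $d,M,\eta,\varepsilon>0$. Let $p=d/n$, and let $n,T\to\infty$ at arbitrary relative speeds.*

1. *If $d\ge(1+\varepsilon)e^{2L\eta}d_L$, then $R\asymp T^{-1/3}$.*
2. *If $d\le(1-\varepsilon)d_L$, then $T^{1/3}R\to\infty$. If moreover $\log T\ge n^{1/a}$, then $R\asymp(n/T)^{1/3}$, and head-to-head games alone attain this rate.*

*Proof.* The lower bounds are Theorem 3. For the first upper bound, integrate the tail in Theorem 2 with $L_0=L$ and $\delta=T^{2/3}$.

For the second, make each game between items 1 and 2 a batch. Each has overlap at least $c$, and there are at least $cp\delta$ of them outside an event of probability $e^{-cp\delta}$. Apply Theorem 1 with $\delta=(T^2/p)^{1/3}$. ∎

**Remark 2.** The loss of $n^{1/3}$ is caused by the opponents' fluctuations. Suppose that all winning probabilities are $M$-Lipschitz, $n$ is fixed and $T\to\infty$. Estimate the log-odds of $(1,v)$ and $(v,2)$ from clipped window averages, add them, and average over $v\ge3$. The bias is $O(M\delta/T+1/(Lp\delta))$ and the variance is $O(1/(Lnp\delta))$. This gives the oracle rate for every $p>0$.

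## 4 Analysis of the estimator

### 4.1 Proof of Theorem 1

Write $V_H=U_H+U'_H$.

**Lemma 1.** *For every batch and every $\theta$, we have $\mathbb E_\theta U_H=\sigma(\theta_2-\theta_1)\,\mathbb E_\theta V_H$ and $\mathbb E_\theta V_H\ge\omega(H,\theta)$.*

*Proof.* Let $m(s)=c_H(\theta)\min\{N_H(s),N_H(s+u)\}$. By (2.2) and a shift of the summation index,
$$\mathbb E_\theta U'_H=\sum_sm(s)e^{\langle\theta,s\rangle},\qquad \mathbb E_\theta U_H=\sum_sm(s)e^{\langle\theta,s+u\rangle}.$$
This proves the first claim. For each $s$, either the first summand equals $\mathbb P_\theta(S=s)$ or the second equals $\mathbb P_\theta(S=s+u)$. This proves the second. ∎

Let $\mu=\sum_H\mathbb EV_H\ge\Omega$. We may assume $x\le\mu/16$, since otherwise the claimed bound exceeds 1.

The variables $X_H=U_H-y_{12}(t_H)V_H$ are independent and centred. They satisfy $|X_H|\le\min\{1,V_H\}$, so their variances sum to at most $\mu$. By the inequalities in Appendix A, with probability at least $1-3e^{-x}$,
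$$\Big|\sum_HX_H\Big|\le\sqrt{2\mu x}+\tfrac23x\le2\sqrt{\mu x},\qquad \sum_HV_H\ge\frac\mu2 .$$
The theorem follows from Assumption 1 and the identity
$$\hat y_{12}(t)-y_{12}(t)=\frac{\sum_H(y_{12}(t_H)-y_{12}(t))V_H}{\sum_HV_H}+\frac{\sum_HX_H}{\sum_HV_H}.\qquad∎$$

### 4.2 Overlap above the threshold

The main step is to show that one sparse round is worth a constant fraction of a head-to-head game. In this subsection and Appendix B, $p=d/n$ and constants depend only on $(b,\eta,L,d,\varepsilon)$.

**Proposition 1.** *Let $H\sim\mathcal G(n,d/n)$ carry $L$ games per edge, and suppose that $d\lambda e^{-2L\eta}\ge1+\varepsilon$. Then $\mathbb E\,\omega(H)\ge c>0$ for $n\ge n_0$.*

Consider a path from 1 to 2, and let each vertex win one more game against its predecessor. This shifts $S$ by $u$. We show that the shift is hard to detect when it is made along a randomly chosen long path.

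For a sequence of vertices $\pi=(v_0,\dots,v_m)$, define
$$q^\theta_\pi(\mathbf k)=\prod_{i=1}^mq^\theta_{v_{i-1}v_i}(k_i),\qquad \alpha_\theta(\pi)=\sum_{\mathbf k}\min\{q^\theta_\pi(\mathbf k),\,q^\theta_\pi(\mathbf k+\mathbf 1)\}.$$
The eigenvalue $\lambda$ enters through the average of $\alpha_\theta$ over long sequences.

**Lemma 2.** *There are a constant $\ell$, a number $\alpha\in(0,1]$ and a set $\mathcal B\subseteq[n]^\ell$ of size $\rho n^\ell$ such that*
$$d^\ell\rho\alpha\ge2,$$
*and such that $\alpha_\theta(v,\mathbf v)\ge\alpha$ and $\alpha_\theta(v,v')\ge\alpha$ for all $\theta\in\Theta$, $v,v'\in[n]$ and $\mathbf v\in\mathcal B$.*

Call the elements of $\mathcal B$ blocks, and let $h=\lceil\log_2n\rceil$. Let $\Gamma$ be the set of self-avoiding sequences $(1,\mathbf v_1,\dots,\mathbf v_h,2)$ with all $\mathbf v_i\in\mathcal B$.

Divide the edges of such a path into $h+1$ *segments*. For $i\le h$, the $i$th segment consists of the edge entering $\mathbf v_i$ and the edges inside it. The last segment is the edge into 2. Let $j(\gamma,\gamma')$ count the segments of $\gamma'$ that share an edge with $\gamma$, and put
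$$Z_1=\sum_{\gamma\in\Gamma}1\{\gamma\subseteq H\},\qquad Z_2=\sum_{\gamma,\gamma'\in\Gamma}\alpha^{-j(\gamma,\gamma')}\,1\{\gamma,\gamma'\subseteq H\}.$$

**Lemma 3.** *For every graph $H$, we have $Z_1^2\le2\,\omega(H)\,Z_2$.*

**Lemma 4.** *For $n\ge n_0$, we have $0<\mathbb EZ_2\le C(\mathbb EZ_1)^2$.*

Lemma 3 and the Cauchy–Schwarz inequality give $(\mathbb EZ_1)^2\le2\,\mathbb E\omega(H)\,\mathbb EZ_2$. Proposition 1 now follows from Lemma 4. ∎

### 4.3 Proof of Theorem 2

Adding a game to $H$ convolves the law of $S$ with another law. This cannot increase the total variation distance between $S$ and $S+u$, so $\omega(H)$ is nondecreasing in $H$.

Each colour class is an Erdős–Rényi graph with edge probability at least $d/n$. By Proposition 1, applied with $L_0$ games per edge, its expected overlap is at least $c$. Let $W$ be the sum of these overlaps over all colours and all times in $\mathcal N_\delta(t)$. There are at least $np/(2d)$ colours and $\delta/2$ times, so $\mathbb EW\ge cnp\delta$.

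The summands are nondecreasing functions of disjoint sets of colour indicators, and are therefore negatively associated (Appendix A). Hence $W\ge\mathbb EW/2$ with probability at least $1-e^{-\mathbb EW/8}$. On this event, every path in $\mathcal C$ has
$$\Omega\ge\lfloor L/L_0\rfloor\,W\ge\kappa Lnp\delta,$$
and Theorem 1 applies. ∎

## 5 Analysis of the minimax risk

The lower bound has two ingredients. First, the opponents can mask the part of item 2's score that is predictable from their own scores. Second, below the threshold almost all of that score is predictable.

For a graph $G$ with $L$ games per edge and a set $A\subseteq[n]\setminus\{1,2\}$, let
$$I(G,A)=\mathbb E_{\bar\theta}\operatorname{Var}_{\bar\theta}(S_2\mid S_A),\qquad S_A=(S_v)_{v\in A}.$$
Let $g(G,A)$ be the number of games involving an item of $A\cup\{2\}$.

**Lemma 5.** *There is $C_0=C_0(b,\eta)$ with the following property. For $0\le\Delta\le\min\{\eta,e^{-C_0(g(G,A)+1)}\}$, there are two priors on $\Theta$, under which $(\theta_1,\theta_2)$ equals $(\bar\theta_1,\bar\theta_2)$ and $(\bar\theta_1,\bar\theta_2+\Delta)$ respectively, whose outcome laws $Q_0,Q_1$ satisfy*
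$$\mathrm{KL}(Q_1\|Q_0)\le\Delta^2\big(4I(G,A)+\Delta\big).$$

**Lemma 6.** *Let $G\sim\mathcal G(n,p)$ with $np\le(1-\varepsilon)d_L$. Let $A_r$ be the set of items other than 1 and 2 at distance less than $r$ from item 2. There is $C_1=C_1(b,L,\varepsilon)\ge2$ such that, for every integer $r\ge1$,*
$$\mathbb E\,I(G,A_r)\le C_1\big(p+(1-\varepsilon)^r\big),\qquad \mathbb E\,g(G,A_r)\le C_1^{\,r}.$$

### 5.1 Proof of Theorem 3

Let $\Delta\in[M/T,\eta]$ and $\Delta(t')=(\Delta-M|t'-t|)_+$. We compare two hypotheses, in both of which $\theta_{t',1}=\bar\theta_1$. In the first, $\theta_{t',2}=\bar\theta_2$. In the second, $\theta_{t',2}=\bar\theta_2+\Delta(t')$.

Given the graphs, the other coordinates are drawn independently at each grid time from priors specified below. Off the grid they equal the baseline. All the resulting paths belong to $\mathcal C$.

The hypotheses differ at no more than $3\Delta T/M$ grid times, and their values of $y_{12}(t)$ differ by at least $c\Delta$. Suppose that the total Kullback–Leibler divergence, averaged over the graphs, is at most $1/2$. By the inequalities of Pinsker and Jensen, the expected total variation distance is then at most $1/2$. Le Cam's two-point bound gives
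$$R\ge c\Delta. \tag{5.1}$$

*Part (i).* Keep the opponents at the baseline. The divergence in one round is at most
$$L\deg(2)\,\Delta^2/8. \tag{5.2}$$
The expected total is at most $3Lnp\Delta^3T/(8M)$. Thus (5.1) holds with $\Delta=(M/(LnpT))^{1/3}$.

*Part (ii).* Suppose also that $\Delta\le T^{-1/4}$, and set
$$g_0=\frac{\log T}{4C_0}-1,\qquad r=\Big\lfloor\frac{\log g_0}{2\log C_1}\Big\rfloor .$$
For $T\ge T_0$ we have $r\ge1$. In rounds with $g(G_{t'},A_r)\le g_0$, use the priors of Lemma 5 with shift $\Delta(t')$. In the other rounds, keep the opponents at the baseline and use (5.2).

By Lemma 6 and Markov's inequality, a round is of the second kind with probability at most $g_0^{-1/2}$. Also $\mathbb E\deg(2)^2\le C$, since $np\le1/\beta$. Using Cauchy–Schwarz for these rounds, the expected divergence in one round is at most
$$C\Delta^2\big(p+(1-\varepsilon)^r+T^{-1/4}+g_0^{-1/4}\big)\le C\Delta^2J,\qquad J=p+(\log T)^{-a},$$
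for a sufficiently small constant $a>0$.

Take $\Delta=c_1(M/(TJ))^{1/3}$, with $c_1$ small enough that the expected total divergence is at most $1/2$. Since $(\log T)^{-a}\le J\le2$, the requirements $M/T\le\Delta\le\min\{\eta,T^{-1/4}\}$ hold for $T\ge T_0$, uniformly in $n$. Now (5.1) gives the claim. ∎

## 6 Discussion

### 6.1 Related work

**Comparison to dynamic ranking results.** Karlé and Tyagi [1], Bong et al. [2] and Tian et al. [3] all assume that every item evolves smoothly. The gain from having $n$ opponents already appears in [2, 3] under that assumption. Araya et al. [4] constrain the total evolution of the strength vector in a model with real-valued observations. Zanetti [5] analyses how Elo ratings track an evolving strength vector.

Theorem 2 obtains the optimal rate with no temporal regularity of the opponents. We know of no earlier result that does so on sparse graphs, or that identifies a threshold for it. Static guarantees, including the recent ones for general graphs [7, 8], need a connected graph and do not apply to a single round with bounded $np$.

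**Comparison to conditional inference.** The opponents are incidental parameters in the sense of Neyman and Scott [9]. Removing such parameters by conditioning is classical [10], and Graham [12] does so in a network model using four-vertex configurations. The identity in Lemma 1 is a form of Bennett's acceptance ratio identity [13]. Lemma 5 is a quantitative version of the principle that the conditional score is efficient in mixture models [11]. Our contribution is to determine how much information survives the conditioning. At bounded degree, items 1 and 2 are typically at distance of order $\log n$ or disconnected, so no connected configuration of bounded size contains both.

**Comparison to planted structure thresholds.** A Bhattacharyya coefficient also determines the threshold for planted matching, as proved by Ding et al. [15]. The idea of averaging over long paths and controlling their intersections comes from work on synchronization and community detection [16, 17]. The union bound over improving paths in Lemma 6 follows the analysis of minimum-weight decoding in [18].

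### 6.2 Future work

1. *Fixed amplitude.* For a given $\eta>0$, our results leave open the range $d_L\le np\le e^{2L\eta}d_L$.
2. *Moderate horizons.* Below the threshold we prove a diverging loss whenever $n,T\to\infty$, but the full factor $n^{1/3}$ only for very large $T$. The term $(\log T)^{-a}$ may be improvable.
3. *Opponents that ignore the schedule.* The priors in Theorem 3(ii) depend on the graphs. If strengths are fixed before the graphs are drawn, the upper bounds remain valid, but the minimax threshold could be lower.
4. *Computation.* Approximating permanents takes polynomial time but is slow, and we have not tested the method numerically. A cheaper statistic satisfying Lemma 1 would be useful.

## A Technical tools

**Bernstein's inequality.** Let $X_i$ be independent and centred, with $|X_i|\le1$ and $\sum_i\mathbb EX_i^2\le\mu$. Then $\mathbb P(|\sum_iX_i|>\sqrt{2\mu x}+2x/3)\le2e^{-x}$.

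**Chernoff bound.** If $W$ is a sum of independent or negatively associated variables in $[0,1]$, then $\mathbb P(W\le\mathbb EW/2)\le e^{-\mathbb EW/8}$.

**Negative association** [19]. Indicators of mutually exclusive events are negatively associated. The property is preserved by joining independent families, and by taking nondecreasing functions of disjoint subfamilies.

## B Proofs of results in Section 4

### B.1 Proof of Lemma 2

Write $q=q^{\bar\theta}$. Let $\phi>0$ satisfy $B\phi=n\lambda\phi$ and $\sum_v\phi(v)^2=n$. The entries of $B$ are at most 1, so Cauchy–Schwarz gives $\phi\le1/\lambda$. It follows that $\sum_v\phi(v)\ge n\lambda$.

Draw $v_1$ with law $\phi^2/n$. From $v$, move to $v'$ and emit a label $k\in\{0,\dots,L-1\}$ with probability
$$\frac{\sqrt{q_{vv'}(k)\,q_{vv'}(k+1)}\ \phi(v')}{n\lambda\,\phi(v)}.$$
This defines a stationary Markov chain. A trajectory $\mathbf v=(v_1,\dots,v_\ell)$ with labels $\mathbf k$ has probability
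$$\frac{\phi(v_1)\phi(v_\ell)}{n^\ell\lambda^{\ell-1}}\sqrt{q_{\mathbf v}(\mathbf k)\,q_{\mathbf v}(\mathbf k+\mathbf 1)}. \tag{B.1}$$

Let $\xi_i=\log\big(q_{v_iv_{i+1}}(k_i+1)/q_{v_iv_{i+1}}(k_i)\big)$ and $\xi=\sum_{i<\ell}\xi_i$. Then $|\xi_i|\le\log(Lb)$. The reversal $(v,v',k)\mapsto(v',v,L-1-k)$ preserves the law of a step and changes the sign of $\xi_i$, so $\mathbb E\xi_i=0$.

The transition probabilities are at least $\beta\phi(v')/n$, a measure of total mass at least $\beta^2$. By Doeblin's argument, the covariances of the $\xi_i$ decay geometrically. Hence $\mathbb E|\xi|\le C\sqrt\ell$.

Now use $\min\{x,y\}=\sqrt{xy}\,e^{-|\log(x/y)|/2}$, together with (B.1) and Jensen's inequality:
$$\frac1{n^\ell}\sum_{\mathbf v}\alpha_{\bar\theta}(\mathbf v)=\lambda^{\ell-1}\,\mathbb E\frac{e^{-|\xi|/2}}{\phi(v_1)\phi(v_\ell)}\ge\lambda^\ell e^{-C\sqrt\ell}.$$

Passing from $\bar\theta$ to any $\theta\in\Theta$ changes each binomial probability by a factor of at most $e^{2L\eta}$. Thus $\underline\alpha(\mathbf v)=\min_{\theta\in\Theta}\alpha_\theta(\mathbf v)$ has average at least $(\lambda e^{-2L\eta})^\ell e^{-C\sqrt\ell}$.

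A single edge has $\alpha_\theta\ge\alpha_0$ for a constant $\alpha_0>0$. Moreover, $\alpha_\theta$ is supermultiplicative under concatenation, because $\min\{xx',yy'\}\ge\min\{x,y\}\min\{x',y'\}$. So $\underline\alpha$ takes values in $[\alpha_0^\ell,1]$, which is covered by $C\ell$ dyadic intervals.

By pigeonhole, there is $\alpha_1\le1$ such that $\mathcal B=\{\mathbf v:\underline\alpha(\mathbf v)\ge\alpha_1\}$ has density $\rho$ with
$$d^\ell\rho\,\alpha_1\ge\frac{(1+\varepsilon)^\ell e^{-C\sqrt\ell}}{C\ell}.$$
Take $\alpha=\alpha_0\alpha_1$ and let $\ell$ be a sufficiently large constant. ∎

### B.2 Proof of Lemma 3

Assume $Z_1>0$ and fix $\theta\in\Theta$. On a segment $\pi$, the numbers of wins of each vertex against its predecessor have law $q^\theta_\pi$. Consider the law
$$\mathbf k\mapsto\min\{q^\theta_\pi(\mathbf k),q^\theta_\pi(\mathbf k+\mathbf 1)\}/\alpha_\theta(\pi)$$
and its translate by $\mathbf 1$. Both have density at most $1/\alpha$ with respect to $q^\theta_\pi$. Multiplying these densities over the segments of $\gamma$ gives two probability densities $f_\gamma,f'_\gamma$ with respect to $\mathbb P_\theta$. The law of $S$ under $f'_\gamma$ is the law of $S+u$ under $f_\gamma$.

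In the product $f_\gamma f_{\gamma'}$, bound by $1/\alpha$ each factor of $f_{\gamma'}$ whose segment shares an edge with $\gamma$. The remaining factors of $f_{\gamma'}$ have mean one and are independent of each other and of $f_\gamma$. Hence $\mathbb E_\theta f_\gamma f_{\gamma'}\le\alpha^{-j(\gamma,\gamma')}$, and the same holds for $f'$.

Let $F$ and $F'$ be the averages of $f_\gamma$ and $f'_\gamma$ over the paths $\gamma\in\Gamma$ contained in $H$. Both have second moment at most $Z_2/Z_1^2$. Let $P$ be the law of $S$ under $\mathbb P_\theta$, and $Q$ its law under $F\,d\mathbb P_\theta$. Conditioning on $S$ and applying Jensen's inequality gives
$$\sum_s\frac{Q(s)^2}{P(s)}\le\frac{Z_2}{Z_1^2},\qquad \sum_s\frac{Q(s)^2}{P(s+u)}\le\frac{Z_2}{Z_1^2},$$
where the sums run over the support of $Q$. By Cauchy–Schwarz,
$$1\le\omega(H,\theta)\sum_s\frac{Q(s)^2}{\min\{P(s),P(s+u)\}}\le\frac{2\,\omega(H,\theta)\,Z_2}{Z_1^2}.$$
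Neither $Z_1$ nor $Z_2$ depends on $\theta$, so we may minimize over $\Theta$. ∎

### B.3 Proof of Lemma 4

Paths in $\Gamma$ have $D=h\ell+1$ edges. Put
$$m=(\rho n^\ell)^hp^D=p\,(\rho d^\ell)^h .$$
Note that $\rho\alpha\ge2d^{-\ell}$, so $\rho$ and $\alpha$ are bounded below by constants.

When the blocks of a path are chosen successively, self-avoidance excludes at most $\ell(D+1)n^{\ell-1}$ choices at each step. Since $D=O(\log n)$, we get $m/2\le\mathbb EZ_1\le m$ for $n\ge n_0$. It therefore suffices to prove, for each $\gamma\in\Gamma$, that
$$\sum_{\gamma'\in\Gamma}p^{D-z(\gamma')}\alpha^{-j(\gamma,\gamma')}\le Cm, \tag{B.2}$$
where $z(\gamma')$ is the number of edges shared with $\gamma$.

The term $\gamma'=\gamma$ equals $\alpha^{-h-1}$. Its ratio to $m$ is $(\alpha p)^{-1}(d^\ell\rho\alpha)^{-h}\le(\alpha d)^{-1}$, by the choice of $h$.

For $\gamma'\ne\gamma$, divide the shared edges into maximal runs along $\gamma'$. There is an initial run at 1 and a final run at 2, both possibly empty, and some number $k\ge0$ of interior runs. Each run is a subpath of $\gamma$. Given their lengths, the initial and final runs are determined. Each interior run has at most $2D^2$ choices of position in the two paths and of direction.

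Fix these choices, and let $z$ be the total length of the runs. They determine exactly $z+k$ interior vertices of $\gamma'$. If $i$ blocks of $\gamma'$ contain such a vertex, then
$$j(\gamma,\gamma')\le i+1,\qquad i\le z/\ell+2k+4.$$
Each other block has at most $\rho n^\ell$ choices, and each remaining vertex has at most $n$. So there are at most $\rho^{h-i}n^{h\ell-z-k}$ ways to complete $\gamma'$. Their total contribution to (B.2), divided by $m$, is at most
$$\alpha^{-1}(\rho\alpha)^{-i}d^{-z}n^{-k}\le\alpha^{-1}(\rho\alpha)^{-2k-4}(d^\ell\rho\alpha)^{-z/\ell}n^{-k}\le C^{k+1}2^{-z/\ell}n^{-k}.$$
Summing over the $k+2$ run lengths, the positions and $k$ gives $C\sum_{k\ge0}(CD^2/n)^k$. This is bounded for $n\ge n_0$, which proves (B.2). ∎

## C Proofs of results in Section 5

### C.1 Proof of Lemma 5

The priors will move only the coordinates in $A\cup\{2\}$. We may therefore restrict attention to the $g=g(G,A)$ games involving these items, and assume $g\ge1$. Write $P_\theta$ for the law of their outcomes and $P=P_{\bar\theta}$. Every outcome has $P$-probability at least $e^{-Cg}$. Let
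$$\psi(S_A)=\mathbb E_{\bar\theta}[S_2\mid S_A]-\mathbb E_{\bar\theta}S_2,\qquad\text{so that } |\psi|\le g.$$

*Step 1: writing $\psi P$ as a signed mixture.* Suppose that $v\in A$ plays $g_v\ge1$ games. Take equally spaced nodes $z_0,\dots,z_{g_v}$ from 1 to $e^\eta$. Let $c_{kj}$ be the coefficient of $z^k$ in the $j$th Lagrange polynomial for these nodes. Interpolating $z^s$ and comparing coefficients gives
$$1\{s=k\}=\sum_jc_{kj}z_j^s\qquad(0\le s,k\le g_v).$$
The product formula for the Lagrange polynomials gives
$$\sum_{k,j}|c_{kj}|\le\Big(\frac{(1+e^\eta)g_v}{e^\eta-1}\Big)^{g_v}\sum_j\frac1{j!\,(g_v-j)!}\le e^{Cg_v}.$$

Take products over $v$ and use $\sum_vg_v\le2g$. This expresses $\psi$ as a finite sum $\sum_xc_xe^{\langle x,S\rangle}$, with $x\in[0,\eta]^A$ and $\sum_x|c_x|\le e^{Cg}$. Each measure $e^{\langle x,S\rangle}P$ equals $P_{\bar\theta+x}$ times a factor of at most $e^{\eta g}$. Hence
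$$\psi P=\int P_\theta\,d(\nu^+-\nu^-)$$
for finitely supported positive measures $\nu^\pm$ on $\{\theta\in\Theta:\theta_v=\bar\theta_v\text{ for }v\notin A\}$. Since $\psi$ has mean zero, they have the same mass $m\le e^{Cg}$.

*Step 2: the priors.* For $C_0$ large enough, $\Delta m\le1/2$. Choose the priors whose outcome laws are
$$Q_0=(1-\Delta m)P+\Delta\int P_\theta\,d\nu^+,\qquad Q_1=(1-\Delta m)P_{\bar\theta+\Delta e_2}+\Delta\int P_{\theta+\Delta e_2}\,d\nu^- .$$
The derivative of $P_\theta$ in $\theta_2$ is $(S_2-\mathbb E_\theta S_2)P_\theta$. It is bounded pointwise by $g$, and the second derivative is bounded by $g^2$. Therefore, at every outcome,
$$\big|Q_1-Q_0-\Delta\,(S_2-\mathbb E_{\bar\theta}[S_2\mid S_A])\,P\big|\le(g^2+2mg)\Delta^2 .$$
Since $Q_0\ge P/2$, after enlarging $C_0$ we obtain
$$\mathrm{KL}(Q_1\|Q_0)\le\sum\frac{(Q_1-Q_0)^2}{Q_0}\le4\Delta^2I(G,A)+e^{C_0(g+1)}\Delta^4 .$$
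The last term is at most $\Delta^3$. ∎

### C.2 Proof of Lemma 6

Let $K_{ij}=L-K_{ji}$ be the number of wins of $j$ against $i$, and let $P$ be the product binomial law of $K$ under $\bar\theta$. Among the configurations having the observed scores on $A_r$, let $\hat K$ maximize $P$, with ties broken by a fixed rule. Let $\hat S$ be its score vector. Given $G$, this is a function of $S_{A_r}$, so
$$I(G,A_r)\le\mathbb E_{\bar\theta}(\hat S_2-S_2)^2\le L^2\deg(2)^2\,\mathbb P_{\bar\theta}(\hat S_2\ne S_2). \tag{C.1}$$

*An error produces an improving path.* The difference $\hat K-K$ is an integer flow whose net inflow at $v$ is $\hat S_v-S_v$. This vanishes on $A_r$. If $\hat S_2\ne S_2$, flow decomposition gives a directed self-avoiding path $\gamma$ with the following properties:

- one endpoint is 2, and the other lies outside $A_r\cup\{2\}$;
- its interior vertices lie in $A_r$;
- $\hat K\ge K+1$ on each of its arcs.

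In particular, either its other endpoint is 1 or its length is at least $r$.

Identify $\gamma$ with its unit flow. The configuration $\hat K-\gamma$ has the observed scores on $A_r$, so it is no more likely than $\hat K$. The binomial ratios $q(k+1)/q(k)$ decrease in $k$, and hence
$$\frac{P(K+\gamma)}{P(K)}\ge\frac{P(\hat K)}{P(\hat K-\gamma)}\ge1 .$$
For a fixed path, Markov's inequality applied to the square root of the left side bounds the probability of this event by $\prod_{(i,j)\in\gamma}B_{ij}$.

*Counting paths.* A given path of length $k$ lies in $G$ with probability $p^k$. Conditionally on this, $\mathbb E\deg(2)^2\le C$, because $np\le1/\beta$. A union bound over paths and their two directions turns (C.1) into
$$\mathbb E\,I(G,A_r)\le C\sum_{k\ge1}p^k(B^k)_{21}+C\sum_{k\ge r}p^k(B^k\mathbf 1)_2 .$$
The columns of $B$ have norm at most $\sqrt n$. Thus $(B^k)_{21}\le n(n\lambda)^{k-2}$ for $k\ge2$, and $(B^k\mathbf 1)_2\le n(n\lambda)^{k-1}$ for $k\ge1$. Since $np\lambda\le1-\varepsilon$, the two sums are at most $p(1+np/\varepsilon)$ and $np(1-\varepsilon)^{r-1}/\varepsilon$ respectively. This proves the first bound.

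Finally, every edge meeting $A_r\cup\{2\}$ is the last edge of a self-avoiding path from 2 of length at most $r$. Therefore $\mathbb E\,g(G,A_r)\le L\sum_{k=1}^r(np)^k\le C_1^{\,r}$. ∎
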